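\documentclass{amsproc}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\sca}{\mathcal{S}\mathcal{C}}
\newcommand{\fr}{\mathcal{F}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\linspan}{\operatorname{span}}
\newcommand{\R}{\mathbb R}
\newcommand{\vphi}{\varphi}

\begin{document}

\title{Scalable Frames and Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 42C15; Secondary 15A03}
\keywords{Scalable frames, tight frames, polarization, nowhere dense sets}

\begin{abstract}
A frame is scalable if a rescaling of its vectors makes it tight. Kutyniok,
Okoudjou, and Philipp proved that for $2\le N\le M<N(N+1)/2$ the scalable frames
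form a set without interior points among the frames of $M$ vectors in $\R^N$.
We derive this theorem in a few lines from the identity
$(\Id+H)^2-(\Id-H)^2=4H$, without any genericity argument. A compactness
argument then shows that the set is nowhere dense and that it agrees with its
boundary among the frames with no zero vector. For $M>N$ the last restriction
cannot be removed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Frames provide stable and redundant representations of signals, and tight
frames do so with the best possible condition number. It is therefore natural
to ask whether a given frame can be made tight by changing only the lengths of
its vectors. Frames for which this is possible are called \emph{scalable}. They
were introduced and characterized by Kutyniok, Okoudjou, Philipp, and Tuley
\cite{kopt}.

Scalability is rare when the redundancy is small. Kutyniok, Okoudjou, and
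Philipp \cite[Theorem 4.2]{kop} showed that for $2\le N\le M<N(N+1)/2$ the set
of scalable frames of $M$ vectors in $\R^N$ has no interior points. Their proof
first moves the frame vectors, one at a time, until their outer products are
linearly independent. A further perturbation, together with the uniqueness of
the scaling weights, then gives a contradiction. Cahill and Chen
\cite[Section 2]{cc} obtained the generic independence of outer products from
the non-vanishing of a determinant. Their method leads to the shortest proof
previously known to us, which we recall in Remark \ref{r:compare}. Later, Chen,
Kutyniok, Okoudjou, Philipp, and Wang \cite[Theorem 4.9]{ckopw} showed that, in
the same range of $M$, independent uniformly distributed unit vectors form a
scalable frame with probability zero.

The contribution of this note is two-fold. First, we prove the theorem without
passing to a generic frame. The idea is to move all frame vectors by the same
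symmetric matrix $B^{-1}$ close to the identity. If the new frame is scalable,
then $B^2$ lies in the span of the outer products of the \emph{old} frame. At an
interior point this happens for every such $B$, and the differences of these
squares span the space of all symmetric matrices. Hence $M\ge N(N+1)/2$. The
rule describing scalability under an invertible matrix is known; see Casazza,
De Carli, and Tran \cite[Theorem 5.5]{cdt} and also \cite[Remark 2.10]{ckopw}.
We have not seen it applied to the present question.

Second, we make a small correction. In \cite{kop} the theorem is also phrased as
saying that the set of scalable frames equals its boundary. This is true among
frames with no zero vector, and we prove it in that form. It is false for $M>N$
if zero vectors are admitted, as they are in \cite{kop}. The absence of interior
points and nowhere density hold whether or not zero vectors are admitted.

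Section \ref{sec:prelim} fixes the notation. Section \ref{sec:top} contains the
theorem and its proof, which uses no result from the papers cited above.

\section{Preliminaries}\label{sec:prelim}

A \emph{frame} for $\R^N$ is a spanning family
$\Phi=\{\vphi_k\}_{k=1}^M\subset\R^N$. We regard it as the $N\times M$ matrix
with columns $\vphi_k$. The frames then form an open subset $\fr=\fr(M,N)$ of
$\R^{N\times M}$, and interiors, closures, and boundaries are taken in $\fr$.
A frame is \emph{non-degenerate} if none of its vectors is zero. The set $\fr^*$
of non-degenerate frames is open and dense in $\fr$. A frame is \emph{tight} if
$\sum_{k=1}^M\vphi_k\vphi_k^T=A\Id$ for some $A>0$.

\begin{defn}[\cite{kopt,kop}]
A frame $\Phi=\{\vphi_k\}_{k=1}^M$ is \emph{scalable} if
$\{c_k\vphi_k\}_{k=1}^M$ is a tight frame for some $c_1,\ldots,c_M\ge0$. We
write $\sca=\sca(M,N)$ for the set of scalable frames in $\fr$, and put
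$\sca^*:=\sca\cap\fr^*$.
\end{defn}

Setting $w_k=c_k^2/A$, we see that $\Phi$ is scalable if and only if
\begin{equation}\label{e:scal}
\sum_{k=1}^M w_k\vphi_k\vphi_k^T=\Id
\quad\text{for some } w_1,\ldots,w_M\ge0.
\end{equation}
Finally, $S_N$ denotes the space of real symmetric $N\times N$ matrices, which
has dimension $N(N+1)/2$, and
$$
X_\Phi:=\{\vphi_k\vphi_k^T : k=1,\ldots,M\}\subset S_N.
$$

\section{Interior and Boundary of the Set of Scalable Frames}\label{sec:top}

We begin with closedness, which is needed only to pass from the interior of
$\sca$ to its closure and boundary. The statement is \cite[Corollary 3.3]{kopt},
and the compactness argument is the one used in the proof of
\cite[Proposition 2.1]{ckopw}.

\begin{prop}\label{p:closed}
For all $M\ge N$ we have $\overline{\sca}\cap\fr^*=\sca^*$.
\end{prop}

\begin{proof}
Let scalable frames $\{\vphi_{k,n}\}_{k=1}^M$, with weights $w_{k,n}$ as in
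\eqref{e:scal}, converge to $\Phi\in\fr^*$ as $n\to\infty$. Taking traces in
\eqref{e:scal} gives $w_{k,n}\|\vphi_{k,n}\|^2\le N$. Since
$\vphi_{k,n}\to\vphi_k\ne0$, the weights are bounded. Along a subsequence they
converge, and in the limit we obtain \eqref{e:scal} for $\Phi$. The reverse
inclusion is trivial.
\end{proof}

We now state the theorem of Kutyniok, Okoudjou, and Philipp, with the assertion
about the boundary in its corrected form.

\begin{thm}\label{t:main}
Let $2\le N\le M<N(N+1)/2$. Then the following hold.
\begin{enumerate}
\item[{\rm (i)}] $\sca$ has no interior points.
\item[{\rm (ii)}] $\sca$ is nowhere dense in $\fr$.
\item[{\rm (iii)}] Every scalable frame is a boundary point of $\sca$, and
$\partial\sca\cap\fr^*=\sca^*$.
\end{enumerate}
\end{thm}

The whole argument for (i) is contained in the following lemma, which holds for
every $M\ge N$.

\begin{lem}\label{l:span}
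If $\Phi$ is an interior point of $\sca$, then $\linspan X_\Phi=S_N$.
\end{lem}

\begin{proof}
Let $H\in S_N$. Since $(\Id\pm tH)^{-1}\Phi\to\Phi$ as $t\to0$, we can fix
$t>0$ such that, for both choices of the sign, $B=\Id\pm tH$ is invertible and
$B^{-1}\Phi$ is scalable. As $B$ is symmetric, \eqref{e:scal} for $B^{-1}\Phi$
reads $\sum_k w_kB^{-1}\vphi_k\vphi_k^TB^{-1}=\Id$, with weights depending on
$B$. Multiplying by $B$ on both sides gives
$B^2=\sum_k w_k\vphi_k\vphi_k^T\in\linspan X_\Phi$. Therefore
\[
H=\frac{(\Id+tH)^2-(\Id-tH)^2}{4t}\in\linspan X_\Phi. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i). Fewer than $N(N+1)/2$ matrices cannot span $S_N$, so this follows from
Lemma \ref{l:span}.

(ii). If $\overline{\sca}$ contained a non-empty open set $U$, then by
Proposition \ref{p:closed} the non-empty open set $U\cap\fr^*$ would lie in
$\sca$, contrary to (i).

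(iii). By (i) we have $\partial\sca=\overline{\sca}\supset\sca$. Now apply
Proposition \ref{p:closed}.
\end{proof}

The first of our two closing remarks explains why $\fr^*$ appears in (iii).

\begin{rem}\label{r:zero}
If $M=N$, then $\fr=\fr^*$, and (iii) says that $\partial\sca=\sca$. Now let
$M>N\ge2$, let $e_1,\ldots,e_N$ be the standard basis of $\R^N$, and put
$$
\Phi_\varepsilon:=\big\{e_1,\;e_1+e_2,\;e_3,\ldots,e_N,\;
\underbrace{\varepsilon(e_1-e_2),\ldots,\varepsilon(e_1-e_2)}_{M-N\text{ times}}
\big\}.
$$
For $\varepsilon>0$ this frame contains an orthogonal basis, so it is scalable.
The limit $\Phi_0$ is still a frame. It is not scalable, because for $\Phi_0$
the entries $(1,2)$ and $(2,2)$ of the sum in \eqref{e:scal} both equal $w_2$,
whereas they would have to be $0$ and $1$. Hence
$\Phi_0\in\partial\sca\setminus\sca$. Thus the closedness of $\sca$ in $\fr$ and
the equality $\partial\sca=\sca$, as printed in
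\cite[Proposition 4.1 and Theorem 4.2]{kop}, require a restriction to
non-degenerate frames. This hypothesis is present in \cite[Corollary 3.3]{kopt}.
\end{rem}

\begin{rem}\label{r:compare}
For comparison, here is the determinant argument in the manner of
\cite[Theorem 2.1]{cc}. The Gram determinant of
$\Id,\vphi_1\vphi_1^T,\ldots,\vphi_M\vphi_M^T$ is a polynomial in the entries of
$\Phi$ that vanishes on $\sca$. For $M<N(N+1)/2$ it is not the zero polynomial,
since outer products span $S_N$ and so $\Id$ can be completed to a basis of $S_N$
by outer products. Finally, the zero set of a non-zero polynomial is nowhere
dense. This gives (i) and (ii), while (iii) again needs Proposition
\ref{p:closed}. It also shows that $\sca$ has measure zero, which is not part of
Theorem \ref{t:main} and which we do not reprove.

The proof of Lemma \ref{l:span} needs no determinant polynomial, no
configuration at which it is non-zero, no prior knowledge that outer products
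span $S_N$, and no fact about zero sets. It uses only the continuity of matrix
inversion and a difference of two squares.
\end{rem}

\end{document}
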